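\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf A dissipativity theorem for $p$-dominant systems\\
with storages that vary on a compact set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the dissipativity theorem of Forni and Sepulchre to
state-dependent storages, rates and supplies. Each subsystem is considered
on a compact convex subset of $\R^{n_i}$. Its storage has $p_i$ negative
eigenvalues, is constant outside that set, and may vary freely inside,
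unless $p_i=n_i-1\ge2$. We show that the closed-loop solutions that remain in
these sets converge exponentially to solutions on a manifold homeomorphic to
$\R^{p_1+p_2}$. This gives convergence to equilibria for $p_1+p_2=1$ and the
Poincar\'e--Bendixson property for $p_1+p_2=2$. In the exceptional case
$p_i=n_i-1\ge2$ we also require the storage to be negative on a fixed
hyperplane. A counterexample shows that this requirement cannot be dropped
for $p_i\ge5$.
\end{abstract}

\section{Introduction}

Dissipativity theory \cite{Willems} deduces a property of an interconnection
from inequalities checked on its components. Forni and Sepulchre \cite{FS17}
showed that this property need not be stability. If two systems are
differentially dissipative, with compatible supplies and with quadratic
storages that have $p_1$ and $p_2$ negative eigenvalues, then their feedback
interconnection is $p$-dominant for $p=p_1+p_2$. When the inequalities are
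strict, its limit sets are those of a $p$-dimensional system \cite{FS19}.
This theorem and its later developments \cite{FS19,MFS,PFS} use constant
storages and one constant rate. The case of a storage $P(x)$ and a rate
$\lambda(x)$ is left open in the conclusions of \cite{FS17}.

The present paper addresses that case. Two state-dependent dissipation
inequalities are easy to add. The difficulty is to draw an asymptotic
conclusion from their sum. With a constant storage, the inequality can be
integrated along the segment between two solutions, which shows that a linear
projection onto $\R^p$ is injective on limit sets. When the cones of $P(x)$
rotate with $x$, both the integration and the projection are lost.

We replace them by a topological argument, which needs the storage of each
subsystem to be constant only outside the compact convex set on which
dissipativity is checked. The rate and the supplies may depend arbitrarily on
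the state. Theorem~\ref{thm:main} then provides a Lipschitz manifold,
homeomorphic to $\R^p$, that carries the asymptotic behavior of all solutions
remaining in those sets. There is one exception. A subsystem with a single
transient direction and $p_i\ge2$ dominant directions must have a storage
that is negative on a fixed hyperplane. Without this assumption the theorem
is false for every $p_i\ge5$. We do not know whether it is needed for
$p_i=2,3,4$.

Section~\ref{sec:local} collects the local consequences of dominance with a
state-dependent storage. Section~\ref{sec:global} gives conditions under
which they become global, and states the counterexample.
Section~\ref{sec:diss} proves the interconnection theorem and illustrates it
on a system for which neither a constant storage nor a constant rate of the
required degree exists. Two proofs are given in the appendix.

\section{$p$-dominance with a state-dependent storage}
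\label{sec:local}

We write $d=n-p$ and $J=\diag(-I_p,I_d)$. The letters $c,C$ denote positive
constants that may change from line to line.

\begin{definition}
A \emph{storage of degree $p$} is a smooth, uniformly continuous map $P$ from
$\R^n$ to the symmetric matrices of inertia $(p,0,d)$ ($p$ negative and $d$
positive eigenvalues), with $P$ and $P^{-1}$ bounded. We set
$V_x(\delta)=\delta^TP(x)\delta$ and
\[
\calD_{f,\lambda}=\partial f^TP+P\,\partial f
+\textstyle\sum_j f_j\,\partial_{x_j}P+2\lambda P .
\]
A smooth system $\dot x=f(x)$ is \emph{uniformly $p$-dominant} with storage
$P$ if $\partial f$ is bounded and uniformly continuous and
\begin{equation}\label{eq:dom}
\calD_{f,\lambda}(x)\le-\varepsilon I\qquad\forall x\in\R^n
\end{equation}
for some $\varepsilon>0$ and some bounded, uniformly continuous rate
$\lambda(x)\ge0$.
\end{definition}

The bounds on $f$ are a technical device and do not appear in
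Theorem~\ref{thm:main}. Let $\psi^t$ be the flow and put
$\Lambda_x(t)=\int_0^t\lambda(\psi^sx)\,ds$. For
$z(t)=e^{\Lambda_x(t)}\partial\psi^t(x)\delta$, the definition gives
\begin{equation}\label{eq:z}
\tfrac{d}{dt}V_{\psi^tx}(z)\le-\varepsilon|z|^2,\qquad|\dot z|\le C|z| .
\end{equation}
The transient directions at $x$ form the set
\[
E(x)=\{\delta\mid V_{\psi^tx}(\partial\psi^t(x)\delta)\ge0\ \ \forall t\ge0\}.
\]
A \emph{stable path} is a Lipschitz path tangent to $E$ almost everywhere.
Let $\ell(x,y)\in[0,\infty]$ be the infimum of the lengths of stable paths
from $x$ to $y$. The \emph{leaf} of $x$ is
$\calW(x)=\{y\mid\ell(x,y)<\infty\}$, with the metric $\ell$. Coordinates
\emph{adapted to $x$} are affine coordinates $(a,b)\in\R^p\times\R^d$,
centered at $x$, in which $P(x)=J$. We obtain them from $|P(x)|^{1/2}$ and an
orthogonal matrix, so they distort lengths by a uniformly bounded factor.

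The following proposition is proved in the appendix.

\begin{proposition}\label{prop:leaves}
A uniformly $p$-dominant system has the following properties, for some
$\mu,r_0>0$ and $k<1$.
\begin{enumerate}
\item[(i)] $E$ is a continuous invariant field of $d$-dimensional subspaces,
$V_x\ge c|\cdot|^2$ on $E(x)$, and
\[
\ell(\psi^tx,\psi^ty)\le Ce^{-\mu t}\ell(x,y)\qquad\forall t\ge0 .
\]
\item[(ii)] For each $R$ there is $r_R>0$ such that $\ell(x,y)\le R$ and
$|y-x|\le r_R$ imply $V_x(y-x)\ge c|y-x|^2$.
\item[(iii)] In coordinates adapted to any $x$, each $y$ with $|y|\le r_0$
lies on a $k$-Lipschitz $C^1$ graph $a=\beta_y(b)$, $|b|\le r_0$, tangent to
$E$. The graph through $x$ contains the $\ell$-ball of radius $r_0/C$ about
$x$. Thus leaves are complete connected $C^1$ manifolds.
\item[(iv)] $\ell$ is lower semicontinuous. The union of the leaves that meet
a given open set is open.
\end{enumerate}
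\end{proposition}

This is a version of the strong stable manifold theorem \cite{HPS,AM}, and
the use of fields of indefinite forms in this context goes back to Lewowicz
\cite{Lew}. We include a proof because we need uniform constants on a
noncompact space. The next statement is the counterpart of (ii) in the
dominant directions.

\begin{proposition}\label{prop:chord}
For a uniformly $p$-dominant system there are $c,r>0$ with the following
property. Let $\Gamma$ be a properly embedded $C^1$ submanifold of dimension
$p$, without boundary, that meets each leaf at most once and on whose tangent
spaces $V\le0$. If $t\ge1$, $x,y\in\psi^t\Gamma$ and $|y-x|\le r$, then
\begin{equation}\label{eq:chord}
V_x(y-x)\le-c|y-x|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Integrating \eqref{eq:z} over $[0,t]$, and keeping only the dissipation over
$[t-1,t]$, gives $V\le-c|\cdot|^2$ on the tangent spaces of $\psi^t\Gamma$.
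Use coordinates adapted to $x$. By uniform continuity of $P$, and after
increasing $k<1$, these tangent spaces have slope at most $k$ over the
$a$-space on a ball of uniform radius. Hence $\psi^t\Gamma$ contains a
$k$-Lipschitz graph $b=\alpha(a)$, $|a|\le r_1$, where $\alpha(0)=0$ and
$r_1\le r_0$ is uniform.

If $|y|\le(1-k)r_1/2$, then $|\beta_y(\alpha(a))|\le2|y|+k^2r_1\le r_1$. So
the contraction $\beta_y\circ\alpha$ has a fixed point, and the graph of
$\alpha$ meets $\calW(y)$. Since $\psi^t\Gamma$ meets $\calW(y)$ only at $y$,
we have $y=(a,\alpha(a))$ for some $a$, and $V_x(y-x)\le-(1-k^2)|a|^2$.
\end{proof}

The assumption that each leaf is met only once is global. It is the
obstruction identified by Bonatti and Crovisier \cite{BC}, who show that a
compact partially hyperbolic set lies in a locally invariant center manifold
exactly when it meets each strong leaf at most once. Even then, the topology
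of that manifold matters.

\begin{example}
Consider the oscillator $\dot r=1-r$, $\dot\theta=\omega\ne0$ on the forward
invariant annulus $\frac12\le r\le2$. The form $V=\delta r^2-\delta\theta^2$
satisfies $\dot V+V=-\delta r^2-\delta\theta^2$. Thus \eqref{eq:dom} holds on
the annulus with $p=1$, yet no solution converges to an equilibrium. Two
uncoupled copies with incommensurate frequencies have $p=2$ and a
quasi-periodic attractor.
\end{example}

\section{Global analysis and $p$-dominance}
\label{sec:global}

For an interconnection theory we need a global property that belongs to the
storage alone and is preserved by products.

\begin{definition}
A \emph{rectification} of a storage $P$ is a homeomorphism
$(\eta,\sigma):\R^n\to\R^p\times\R^d$ for which there are $c,r>0$ with the
following property. For each $\alpha>0$ there is $\alpha'>0$ such that
\begin{equation}\label{eq:rect}
V_x(y-x)\le-c|y-x|^2+\alpha
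\end{equation}
whenever $|y-x|\le r$ and $|\sigma(y)-\sigma(x)|\le\alpha'$.
\end{definition}

If $(\eta_i,\sigma_i)$ rectifies $P_i$ for $i=1,2$, then adding the two
inequalities shows that $((\eta_1,\eta_2),(\sigma_1,\sigma_2))$ rectifies
$\diag(P_1,P_2)$.

\begin{proposition}\label{prop:product}
Consider a uniformly $p$-dominant system whose storage has a rectification
$(\eta,\sigma)$. Then $\sigma$ maps each leaf homeomorphically onto $\R^d$, and
\begin{equation}\label{eq:qi}
\ell(x,y)\le C(1+|\sigma(x)-\sigma(y)|)\qquad\forall y\in\calW(x).
\end{equation}
Moreover, there is a map $\pi:\R^n\to\R^p$, whose fibers are the leaves, such
that $(\pi,\sigma)$ is a homeomorphism of $\R^n$.
\end{proposition}
\begin{proof}
The case $d=0$ is trivial. Otherwise, let $B_x$ be the part $|b|\le r'$ of
the graph through $x$ in Proposition~\ref{prop:leaves}(iii). By (ii) we can
fix $r'$, independent of $x$, so that any $y,y'\in B_x$ satisfy $|y'-y|\le r$
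and $V_y(y'-y)\ge0$. Letting $\alpha\to0$ in \eqref{eq:rect} shows that
$\sigma$ is injective on $B_x$. Taking $\alpha$ small compared with $r'^2$
gives $\alpha'>0$, independent of $x$, such that
$|\sigma-\sigma(x)|>\alpha'$ on the boundary of $B_x$.

By invariance of domain, $\sigma$ is a local homeomorphism on leaves and
$\sigma(B_x)$ contains the ball of radius $\alpha'$ about $\sigma(x)$. So
through every point $x$ of a leaf $\calW$ there is a continuous section of
$\sigma|_\calW$ over that ball, with values in $B_x$. Every open ball of
radius $\alpha'/2$ that meets $\sigma(\calW)$ is therefore evenly covered.
Hence $\sigma|_\calW$ is a covering of $\R^d$, and a homeomorphism because
$\calW$ is connected. Lifting a segment in steps of length $\alpha'/2$ gives
\eqref{eq:qi}.

Let $x^0$ be the point of $\calW(x)$ at which $\sigma=0$, and set
$\pi(x)=\eta(x^0)$. If $x_j\to x$, then $\ell(x_j,x_j^0)$ is bounded by
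\eqref{eq:qi}. By Proposition~\ref{prop:leaves}(iv), every limit point of the
bounded sequence $x_j^0$ lies in $\calW(x)$, and so equals $x^0$. Thus
$(\pi,\sigma)$ is a continuous bijection of $\R^n$, hence a homeomorphism.
\end{proof}

The covering argument is that of Hadamard's global inverse function theorem.
The importance of comparing leaf distances with ambient distances, as in
\eqref{eq:qi}, was recognized by Brin \cite{Brin}. The main step of this
paper is that a rectification need not be assumed. Its existence is forced by
the dissipation inequality.

We will use the Poincar\'e--Bendixson theorem for continuous planar flows
\cite{Hajek}: the limit set of a bounded half-orbit is a periodic orbit if it
contains no equilibrium, and every periodic orbit surrounds an equilibrium.

\begin{proposition}\label{prop:rigid}
Let $P$ be the storage of some uniformly $p$-dominant system, and let $P=J$
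outside a compact set, in linear coordinates $x=(a,b)$. If $p=n-1\ge2$,
assume also that every $P(x)$ is negative definite on $\{b=0\}$. Then $P$ has
a rectification with $\sigma(x)=b$ outside a compact set.
\end{proposition}
\begin{proof}
If every $P(x)$ is negative definite on $\{b=0\}$, then
$V_x(\delta)\le-c|\delta|^2+C|\delta b|^2$ by compactness, and the identity
is a rectification. This includes $p=0$ and $d=0$. It remains to treat
$p\ge1$, $d\ge2$, and $p=d=1$.

\emph{Step 1: the system at infinity.}
The conclusion concerns only $P$, so we may change $f$. Where $P\equiv J$,
the field $f_0=(0,-b)$ satisfies $\calD_{f_0,1/2}=-I$. For $\vartheta>0$,
take a smooth $\zeta:\R^n\to[0,1]$ that vanishes near the support of $P-J$,
equals $1$ outside a ball, and satisfies
$|\partial\zeta|\le\vartheta/(1+|x|)$. Since $f$ and $f_0$ grow at most
linearly, the field $(1-\zeta)f+\zeta f_0$, with the rate
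$(1-\zeta)\lambda+\zeta/2$, has
\[
\calD=(1-\zeta)\calD_{f,\lambda}-\zeta I+O(\vartheta).
\]
Taking $\vartheta$ small, we may assume that $f=f_0$ and $P=J$ for
$|x|\ge\rho/2$, for some $\rho$. The tube $\calT=\{|b|\le\rho\}$ is then
forward invariant, and the planes $\{a\}\times\R^d$ with $|a|>\rho$ are
leaves. Steps 2 and 3 prove the following claim.

\smallskip\noindent
$(*)$ \emph{Each leaf meets each plane $\{b=\bar b\}$, $|\bar b|\ge\rho$,
exactly once. It meets $\calT$ in a compact set of uniformly bounded
$\ell$-diameter.}
\smallskip

\emph{Step 2: proof of $(*)$ for $d\ge2$.}
For $|b|>\rho/2$, the space $E(x)$ is a graph over the $b$-space with slope
less than $1$. By Peano's theorem, every piecewise smooth path in
$\{|b|>\rho/2\}\subset\R^d$ lifts to a stable path from any initial value of
$a$. The lift is unique by Proposition~\ref{prop:leaves}(ii), and so depends
continuously on that value. In particular, the part of a leaf in
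$\{|b|>\rho/2\}$, if nonempty, covers the corresponding region of $\R^d$.

For $d\ge3$ this covering is trivial, since the base is simply connected. For
$d=2$, fix $b_0$ with $|b_0|=\rho$, and let $(\theta(a),b_0)$ be the endpoint
of the lift from $(a,b_0)$ of the circle $|b|=\rho$. This lift has length at
most $R=2\sqrt2\pi\rho$, and $V$ is nonpositive on the difference of its
endpoints. By Proposition~\ref{prop:leaves}(ii), the continuous function
$|\theta(a)-a|$ takes no value in $(0,r_R]$. It vanishes for $|a|>\rho$, and
hence on all of $\R^p$. The covering is again trivial.

Thus $\{|b|\ge\rho\}$ is partitioned into graphs $G$ over the $b$-space, each
contained in a leaf. The boundary $S$ of $G$ is a $C^1$ sphere of dimension
$d-1$. Because $d\ge2$, this sphere is connected and has $\ell$-diameter at
most $\sqrt2\pi\rho$. By Proposition~\ref{prop:leaves}(i) and (iii) there is
a time $T$, independent of $G$, at which $\psi^TS$ lies in the interior of
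one local graph. By the Jordan--Brouwer theorem it bounds a compact domain
there. The preimage $D$ of that domain under $\psi^T$ is a compact domain in
the leaf of $G$, with boundary $S$. Its $\ell$-diameter is uniformly bounded,
since $\psi^{-T}$ is Lipschitz and preserves stable paths.

The set $G\setminus S$ is connected, unbounded and disjoint from $S$, so it
is disjoint from $D$. Therefore $G$ and $D$ lie on opposite sides of $S$, and
$G\cup D$ is open and closed in the leaf. It is the whole leaf. This leaf
contains no second graph $G'$, which would be an unbounded subset of $D$. So
the leaf satisfies $(*)$, and meets $\calT$ in $D$.

The union $U$ of these leaves is open by Proposition~\ref{prop:leaves}(iv).
It contains $\{|b|\ge\rho\}$, and each of its points is within a fixed
$\ell$-distance of that set. By lower semicontinuity of $\ell$, it is also
closed. Hence $U=\R^n$.

\emph{Step 3: proof of $(*)$ for $p=d=1$.}
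Now $E$ is spanned by a continuous unit vector field. Its $b$-component does
not vanish on the connected set $|x|>\rho/2$, and we take it positive there.
By Proposition~\ref{prop:leaves}(iii) this field generates a continuous flow
whose orbits are the leaves. The flow has no equilibrium, so no half-orbit is
bounded. The orbits in $|a|>\rho$ are vertical lines, and the others stay in
$|a|\le\rho$. Consequently every orbit runs from $b=-\infty$ to $b=+\infty$
and crosses each line $\{b=\bar b\}$, $|\bar b|\ge\rho$, once and
transversally. The time needed to cross $\calT$ is continuous in the entry
point and equals $2\rho$ for $|a|>\rho$. It is therefore bounded.

\emph{Step 4: the homeomorphism.}
Let $\calM=\bigcap_{t\ge0}\psi^t\calT$. Set $\sigma=0$ on $\calM$, and
elsewhere set
\[
\sigma(x)=e^{-t}\,b(\psi^{-t}x)\quad
\text{for any $t\ge0$ with }\psi^{-t}x\notin\calT .
\]
The value does not depend on $t$, because $\dot b=-b$ outside $\calT$. The
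map $\sigma$ is smooth off $\calM$, and equals $b$ if $|a|\ge\rho$ or
$|b|\ge\rho$. It is continuous on $\calM$, because $|\sigma|\le\rho e^{-t}$
on the neighborhood $\psi^t\calT$ of $\calM$.

For $v\ne0$ and large $t$ we have $\sigma^{-1}(v)=\psi^t\{b=e^tv\}$, so this
fiber meets each leaf exactly once by $(*)$. The same is true for $v=0$.
Indeed, for a leaf $\calW$ the sets
\begin{equation}\label{eq:nested}
\calW\cap\psi^t\calT=\psi^t(\calT\cap\psi^{-t}\calW)
\end{equation}
are nonempty, compact and nested, with diameters at most $Ce^{-\mu t}$.

Fix $b_0$ with $|b_0|=\rho$, and define $\eta(x)$ by
$(\eta(x),b_0)\in\calW(x)$. The $\ell$-distance from $x$ to this point is
locally bounded, so $\eta$ is continuous by the argument used for $\pi$ in
Proposition~\ref{prop:product}. Thus $(\eta,\sigma)$ is a continuous
bijection of $\R^n$, hence a homeomorphism.

\emph{Step 5: the inequality.}
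Proposition~\ref{prop:chord} gives \eqref{eq:chord} when
$\sigma(x)=\sigma(y)\ne0$ and $|y-x|\le r$. After decreasing $r$, this
extends to the fiber $\sigma=0$ by continuity of $(\eta,\sigma)^{-1}$. We may
take $c\le1$.

If \eqref{eq:rect} failed for some $\alpha$, it would fail along pairs
$x_j,y_j$ with $|y_j-x_j|\le r$ and $\sigma(y_j)-\sigma(x_j)\to0$. A
convergent subsequence would contradict \eqref{eq:chord}. If instead
$|x_j|\to\infty$, then eventually $P(x_j)=J$ and $\sigma=b$ at both points.
Hence $V_{x_j}(y_j-x_j)+|y_j-x_j|^2\to0$, which is again a contradiction.
\end{proof}

Step 2 is in the spirit of Reeb's stability theorem \cite{Reeb}, with the
contraction of the flow supplying the uniform bound. It uses the
connectedness of the sphere $S$, which fails for $d=1$. In that case leaves
can be trapped inside the tube.

\begin{proposition}\label{prop:plug}
For every $p\ge5$ there is a uniformly $p$-dominant system on $\R^{p+1}$
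whose storage is constant outside a compact set and which has a compact
invariant set with nonempty interior.
\end{proposition}

The construction is in the appendix. Its core is a continuous-time version of
a skew product due to Rodriguez Hertz, Rodriguez Hertz and Ures \cite{HHU}.
We insert it into a trivial system, in the manner of Wilson's plug
\cite{Wilson}, while preserving the dissipation inequality.

\section{Global analysis and $p$-dissipativity}
\label{sec:diss}

We consider open systems
\[
\Sigma_i:\quad\dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i),\quad x_i\in\R^{n_i},
\]
where $f_i$ and $h_i$ are smooth, with no growth condition.

\begin{definition}
The system $\dot x=f(x,u)$, $y=h(x)$ is \emph{strictly dissipative at the
point $(x,u)$}, with storage $P$, rate $\lambda$ and supply $(Q,L,R)$, if for
some $\varepsilon>0$ and all $\delta x,\delta u$,
\begin{multline}\label{eq:diss}
2\delta x^TP\,\dot{\delta x}
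+\delta x^T(\dot P+2\lambda P+\varepsilon I)\delta x\\
\le\delta y^TQ\delta y+2\delta y^TL\delta u+\delta u^TR\delta u .
\end{multline}
Here $\dot{\delta x}=\partial_xf\,\delta x+\partial_uf\,\delta u$,
$\delta y=\partial h\,\delta x$ and $\dot P=\sum_jf_j\,\partial_{x_j}P$ are
evaluated at $(x,u)$.
\end{definition}

Let $\dot x=F(x)$, $x=(x_1,x_2)$, be the closed loop given by
\begin{equation}\label{eq:loop}
u_1=-y_2,\qquad u_2=y_1 .
\end{equation}

\begin{theorem}\label{thm:main}
For $i=1,2$, let $X_i\subset\R^{n_i}$ be nonempty, compact and convex, and
let $P_i$ be a storage of degree $p_i$ that is constant outside $X_i$. Put
$X=X_1\times X_2$ and $p=p_1+p_2$. Assume the following.
\begin{enumerate}
\item[(H1)] For each $x\in X$ there are a rate $\lambda\ge0$ and supplies
$(Q_i,L_i,R_i)$, all possibly depending on $x$, such that each $\Sigma_i$ is
strictly dissipative with storage $P_i$ at the point $(x_i,u_i)$ given by
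\eqref{eq:loop}, and
\begin{equation}\label{eq:S}
\begin{bmatrix}Q_1+R_2&-L_1+L_2^T\\-L_1^T+L_2&Q_2+R_1\end{bmatrix}\le0 .
\end{equation}
\item[(H2)] If $p_i=n_i-1\ge2$, then $P_i(x_i)$ is negative definite on a
hyperplane that does not depend on $x_i$.
\end{enumerate}
Then there are a smooth, globally Lipschitz vector field $\tilde F$, equal to
$F$ on $X$, and a closed Lipschitz submanifold $\calM$, homeomorphic to
$\R^p$ and invariant under $\tilde F$, with the following properties.
\begin{enumerate}
\item Every closed-loop solution that stays in $X$ for all $t\in\R$ lies in
$\calM$.
\item There are $C,\mu>0$ such that every closed-loop solution $x(t)$ that
stays in $X$ for $t\ge0$ satisfies $|x(t)-m(t)|\le Ce^{-\mu t}$, $t\ge0$, for
some solution $m(t)\in\calM$ of $\dot m=\tilde F(m)$.
\item If $p\le1$, every solution as in 2) converges to an equilibrium, the
same one for all of them if $p=0$. If $p=2$, its $\omega$-limit set contains
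an equilibrium or is a periodic orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose linear coordinates $x_i=(a_i,b_i)$ in which $P_i=J_i:=\diag(-I,I)$
outside $X_i$. Where (H2) applies, choose them so that the hyperplane is
$\{b_i=0\}$. Let $P=\diag(P_1,P_2)$. This storage is in general \emph{not}
constant outside a compact set, so we will apply
Proposition~\ref{prop:rigid} to each factor separately.

\emph{Step 1: the closed-loop inequality.}
Add the inequalities \eqref{eq:diss} with $\delta u_1=-\delta y_2$ and
$\delta u_2=\delta y_1$. By \eqref{eq:S}, for each $x\in X$ there is
$\lambda\ge0$ with $\calD_{F,\lambda}(x)<0$. This condition is open in $x$
and affine in $\lambda$. A partition of unity therefore gives bounded open
convex sets $O_i\supset X_i$ and a smooth rate $\lambda\ge0$ such that
$\calD_{F,\lambda}\le-\varepsilon I$ on $O_1\times O_2$.

\emph{Step 2: extension.}
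The set $X_i$ is the intersection of the closed balls that contain it. By
compactness, finitely many of them, with centers $z_j$ and radii $r_j$, have
an intersection $X_i'\subset O_i$. Let $\varphi$ be smooth and convex, with
$\varphi=0$ on $(-\infty,0]$, $\varphi'>0$ on $(0,\infty)$ and $\varphi'=1$
on $[1,\infty)$. The function
\[
\Phi_i(x_i)=\textstyle\sum_j\varphi(|x_i-z_j|^2-r_j^2)
\]
is convex, and it vanishes with all its derivatives on $X_i$. Its Hessian is
positive definite outside $X_i'$, and is a constant multiple of $I$ outside a
compact set.

Fix $x_i^0\in X_i$ and a smooth $\chi_i:\R^{n_i}\to[0,1]$, supported in $O_i$
and equal to $1$ on an open set $O_i'\supset X_i'$. Put
$s_i(x_i)=x_i^0+\chi_i(x_i)(x_i-x_i^0)\in O_i$, $s=(s_1,s_2)$, and
\[
\tilde F_i(x)=F_i(s(x))-NJ_i\nabla\Phi_i(x_i).
\]
Then $\tilde F=F$ on $X$, and $\tilde F$ has bounded first and second
derivatives. Since $P_iJ_i=I$ outside $X_i$,
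\[
\calD_{\tilde F,\lambda\circ s}
=\calD_{F\circ s,\lambda\circ s}-2N\diag(\partial^2\Phi_1,\partial^2\Phi_2).
\]
The first matrix on the right is uniformly bounded. At a point $x$, write
$\delta=\delta'+\delta''$, where $\delta'$ keeps the blocks $i$ with
$x_i\in O_i'$ and $\delta''$ keeps the others. On the blocks of $\delta'$ the
map $s_i$ is locally the identity, so
\[
\delta'^T\calD_{F\circ s,\lambda\circ s}(x)\delta'
=\delta'^T\calD_{F,\lambda}(s(x))\delta'\le-\varepsilon|\delta'|^2 .
\]
On the other blocks $\partial^2\Phi_i\ge cI$. Hence
\[
\delta^T\calD_{\tilde F,\lambda\circ s}\delta
\le-\varepsilon|\delta'|^2+C|\delta'||\delta''|+(C-2Nc)|\delta''|^2 .
\]
For large $N$, the field $\tilde F$ is thus uniformly $p$-dominant with
storage $P$. From now on, $\psi^t$ and the leaves are those of $\tilde F$.

\emph{Step 3: rectification.}
Freeze one of the two states. The remaining diagonal block of the last
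inequality shows that $\dot x_i=\tilde F_i$ is uniformly $p_i$-dominant with
storage $P_i$. By Proposition~\ref{prop:rigid} and (H2), each $P_i$ has a
rectification with $\sigma_i=b_i$ outside a compact set. Their product
rectifies $P$, so Proposition~\ref{prop:product} applies to $\tilde F$ with
$\sigma=(\sigma_1,\sigma_2)$.

\emph{Step 4: the manifold.}
For large $\rho$, the set
\[
\calT=\{|b_1|\le\rho,\ |b_2|\le\rho\}=\{|\sigma_1|\le\rho,\ |\sigma_2|\le\rho\}
\]
contains $X$. (A block $b_i$ of dimension zero is omitted.) The set $\calT$
is forward invariant for large $\rho$, because $\dot b_i$ is a negative
multiple of $b_i$ plus a bounded term. By Proposition~\ref{prop:product} it
meets each leaf in a nonempty compact set of uniformly bounded
$\ell$-diameter.

As in \eqref{eq:nested}, the closed invariant set
$\calM=\bigcap_{t\ge0}\psi^t\calT$ meets each leaf in exactly one point. In
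the coordinates $(\pi,\sigma)$ it is the closed graph of a bounded function
on $\R^p$. That function is continuous, so $\calM$ is homeomorphic to $\R^p$.
Property 1) follows from $X\subset\calT$. Property 2) follows from
Proposition~\ref{prop:leaves}(i), with $m(0)$ the point of
$\calM\cap\calW(x(0))$.

For the regularity of $\calM$, fix $|\bar b_i|=\rho$ and let
$\Gamma=\{b_1=\bar b_1,\ b_2=\bar b_2\}\subset\calT$. For large $\rho$ this
plane is a fiber of $\sigma$ and $V\le0$ on its tangent spaces, so
Proposition~\ref{prop:chord} applies to it. Each $x\in\calM$ is the limit, as
$t\to\infty$, of the point $\calW(x)\cap\psi^t\Gamma$. Hence \eqref{eq:chord}
holds for all $x,y\in\calM$ with $|y-x|<r$. In coordinates adapted to a point
of $\calM$, the projection on $a$ is therefore bi-Lipschitz on $\calM$ near
that point. It is open by invariance of domain, so $\calM$ is locally a
Lipschitz graph.

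Finally, $x(t)$ and the bounded solution $m(t)$ have the same $\omega$-limit
set, and this set lies in $X$, where $\tilde F=F$. For $p=0$, $\calM$ is a
point. For $p=1$, bounded orbits of a flow on a line converge to equilibria.
For $p=2$, the Poincar\'e--Bendixson theorem applies on $\calM$. This proves
3).
\end{proof}

With constant storages (H2) holds automatically. Taking large balls for the
$X_i$ then recovers the description of limit sets obtained from the strict
interconnection theorem of \cite{FS17,FS19}. The convergence in 2) is to a
solution on $\calM$, and we claim no rate of convergence to the limit set.

For a constant form, results of this kind go back to Smith \cite{Smith}, see
also \cite{Sanchez}. Inertial manifold theory allows variable rates, and
forms that depend on an external driving system, but it assumes a cone
condition for finite differences of solutions \cite{MPS,Anikushin}. Variable
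forms appear in \cite{CZ}, where they are adapted to a bundle structure given
in advance, and in differential dissipativity theory for $p=0$ \cite{FS13}.
The new point in Theorem~\ref{thm:main} is that, apart from (H2), the cones
inside $X_i$ need not be compatible with any given projection or bundle. Both
the single-intersection condition of \cite{BC} and the topology of $\calM$
are conclusions.

\begin{remark}
Neither (H2) nor the constancy of $P_i$ outside $X_i$ can be removed in
general. Let $\Sigma_1$ be the system of Proposition~\ref{prop:plug} and let
$\Sigma_2$ be $\dot x_2=-\kappa x_2$, with $\kappa>\sup\lambda$, $P_2=I$, and
zero outputs and supplies. On large balls every assumption except (H2) holds.
But $X$ contains an invariant set of dimension $p+1$, so 1) fails. The same
pair can be regarded as a single subsystem, with any prescribed number
$d\ge2$ of transient directions. Then (H2) is void, the storage is not
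constant outside a compact set, and 1) still fails.
\end{remark}

\begin{remark}
Steps 2--4 use only that $P$ is block diagonal and that at each point of $X$
we have $\calD_{F,\lambda}<0$ for some $\lambda\ge0$. They apply unchanged to
a network of finitely many subsystems. For a prescribed rate function,
\eqref{eq:diss} and \eqref{eq:S} are linear matrix inequalities in the
storages and supplies, to be solved under the inertia constraint.
\end{remark}

\begin{example}
This example is built to separate Theorem~\ref{thm:main} from the constant
theory. On the disc $X_1=\{|z|\le2\}$ consider
\[
\dot z_1=z_1-z_1^3,\qquad\dot z_2=-(1+3z_1^2)z_2 .
\]
With $V=-40\delta z_1^2+\delta z_2^2$ and $\lambda=3z_1^2\le12$,
\[
\dot V+2\lambda V=-80\delta z_1^2-2\delta z_2^2-12z_1z_2\,\delta z_1\delta z_2 ,
\]
which is negative definite because $|z_1z_2|\le2$. Let $x_1=\Theta(z)$, where
$\Theta$ rotates each circle $|z|=r$ by a smooth angle that equals $3\pi/2$
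near $r=0$ and $0$ for $r\ge\frac12$. Call $f$ and $P_1$ the transformed
field and storage. Then $P_1$ is constant outside $X_1$. It is negative on no
fixed line, since along $z_2=0$ the positive vector $\partial\Theta\,(0,1)^T$
spans every line.

By strictness, for small $\alpha>0$ and small $|u_1|$, the system
$\dot x_1=f(x_1)+u_1$, $y_1=x_1$ is strictly dissipative on $X_1$ with supply
$(-\alpha I,0,\alpha^{-1}I)$. For $|\kappa|\le\alpha$, the system
$\dot x_2=-14x_2+u_2$, $y_2=\kappa x_2$ is strictly dissipative with storage
$\alpha I$, supply $(-\alpha^{-1}I,0,\alpha I)$ and any rate in $[0,12]$. Let
$X_2$ be the unit disc. For small $\kappa$, Theorem~\ref{thm:main} shows that
every solution remaining in $X$ converges to an equilibrium.

The Jacobian of $f$ is $\diag(-1,1)$ at the origin and $\diag(-2,-4)$ at the
equilibria $(\pm1,0)$. For any storage of degree one, the rate must be below
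$1$ at the origin and above $2$ at $(\pm1,0)$. A constant storage of degree
one would have to be both positive and negative on $(1,0)^T$. So strict
$1$-dominance of $f$ can be certified neither with a constant rate nor with a
constant storage.
\end{example}

\section{Conclusions}

The dissipativity theorem for $p$-dominance keeps its asymptotic meaning when
the rates and supplies depend on the state and the storages vary on compact
convex sets. The exception is a subsystem with one transient direction and at
least two dominant ones, for which we assumed a fixed negative hyperplane.
Whether this assumption can be removed for $p_i=2,3,4$ remains open. Of these
cases, only $(n_i,p_i)=(3,2)$ bears on the Poincar\'e--Bendixson property. It
would also be useful to replace the constancy of $P_i$ outside $X_i$ by an
inequality on the boundary of $X_i$.

\appendix

\noindent\emph{Proof of Proposition~\ref{prop:leaves}.}

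(i) Let $z$ be as in \eqref{eq:z}, and let $W(t)=V_{\psi^tx}(z(t))$, a
nonincreasing function. If $\delta\in E(x)$, then
$\varepsilon\int_0^\infty|z|^2\le W(0)$. Conversely, if $z\in L^2(0,\infty)$,
then $W\to0$ along a sequence, so $\delta\in E(x)$. Thus $E$ is an invariant
field of subspaces. Since $|\dot z|\le C|z|$, we have $W(0)\ge c|\delta|^2$
on $E(x)$, and so $\dim E(x)\le d$.

On the preimage under $\partial\psi^T(x)$ of a positive $d$-dimensional
subspace, $W\ge0$ on $[0,T]$. A limit of these preimages as $T\to\infty$ lies
in $E(x)$, so $\dim E(x)=d$. The condition defining $E$ is closed in
$(x,\delta)$, so $E$ is continuous. On $E$ we have $c|z|^2\le W\le C|z|^2$,
and \eqref{eq:z} yields
\begin{equation}\label{eq:decay}
|\partial\psi^t(x)\delta|\le Ce^{-\Lambda_x(t)-\mu t}|\delta| .
\end{equation}
The estimate on $\ell$ follows because $\Lambda_x\ge0$.

(ii) Let $\Delta(t)=\psi^ty-\psi^tx$. By uniform continuity of $\partial f$
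there is $r_*>0$ such that, while $|\Delta|\le r_*$, the vector
$z=e^{\Lambda_x}\Delta$ satisfies \eqref{eq:z} with $\varepsilon/2$ in place
of $\varepsilon$. By (i), $|\Delta|\le r_*$ after a time that depends only on
$R$. By Gronwall's inequality this also holds before that time if $r_R$ is
small.

The orbits of the points $x'$ of a stable path from $x$ to $y$ approach the
orbit of $x$ uniformly. Since $\lambda$ is uniformly continuous,
$\Lambda_{x'}(t)\ge\Lambda_x(t)-\mu t/2-C'$ for a constant $C'$ that depends
on the path. Integrating \eqref{eq:decay} along the path gives $z(t)\to0$.
Hence $V_x(y-x)\ge\frac\varepsilon2\int_0^\infty|z|^2\ge c|y-x|^2$.

(iii) By (i) and uniform continuity of $P$, the following holds in adapted
coordinates on a ball of uniform radius. Each $E(y)$ is a graph over the
$b$-space with slope at most some $k<1$, and each $V_y$ is negative definite
on $\{b=0\}$. Take $r_0$ small and $|y|\le r_0$. By Peano's theorem, every
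polygonal path in the $b$-space that starts at $b(y)$ and has length at most
$10r_0$ lifts to a stable path from $y$.

If two such lifts end over the same $b$, then $V$ is nonpositive on the
difference of their endpoints, so the endpoints coincide by (ii). This
defines $\beta_y$ for $|b|\le2r_0$. It is $k$-Lipschitz, and its directional
derivatives are prescribed by the continuous field $E$, so it is $C^1$. By
uniqueness it depends continuously on $y$. If $\ell(x,y)\le r_0/C$, the same
use of (ii) shows that $y$ is the point of the graph through $x$ that lies
over $b(y)$.

(iv) Stable paths of bounded length with bounded endpoints, parametrized at
constant speed on $[0,1]$, have a uniformly convergent subsequence whose
derivatives converge weakly. By continuity of $E$ the limit is a stable path,
and this gives lower semicontinuity. Next, let $y\in\calW(x)$ and $x_j\to x$.
Cover a stable path from $x$ to $y$ by finitely many of the graphs in (iii).
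Their continuous dependence on the base point gives $y_j\in\calW(x_j)$ with
$y_j\to y$, which proves the second assertion.\hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:plug}.}

\emph{The system.}
Let $Y$ be the mapping torus of the automorphism
$\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ of the $2$-torus.
Its suspension field and its suitably scaled eigendirections form a global
frame $e_0,e_s,e_u$ with
\[
[e_0,e_s]=e_s,\qquad[e_0,e_u]=-e_u,\qquad[e_s,e_u]=0 .
\]
Every closed $3$-manifold embeds in $\R^5$ \cite{Wall}, and a closed
orientable submanifold of codimension two in Euclidean space has a trivial
normal bundle. So $\R^p$ contains an open set with coordinates $a=(q,w)$,
where $q\in Y$, $w\in\R^{p-3}$ and $|w|<3$. For $b\in\R$ put $s=|w|^2+b^2$.
Choose smooth functions as follows.
\begin{itemize}
\item $\nu(s)$ equals $1$ for $s\le1$ and $-1$ for $s\ge1.1$, with $\nu'<0$
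in between.
\item $\zeta(s)\in[0,1]$ equals $0$ for $s\le2$ and $1$ for $s\ge3$.
\item $m(b)$ has $m'\in[0,1]$, with $m'=1$ for $|b|\le2$ and $m'=0$ for
$|b|\ge3$.
\item $\gamma(w)\ge0$ equals a constant $\gamma_0$ for $|w|^2\le3$ and $0$
for $|w|^2\ge4$.
\item $\chi_0(w)$ equals $1$ for $|w|^2\le7$ and $0$ for $|w|^2\ge8$.
\end{itemize}
For $K\ge1$ let
\[
k(s)=1-\tfrac32\nu(s)+K\zeta(s),\quad g(w,b)=\int_0^bk(|w|^2+v^2)\,dv ,
\]
and let $k_\infty=\frac52+K$. The system is
\[
\dot q=\chi_0(w)\,(e_0+m(b)e_s),\quad\dot w=\gamma(w)w,\quad\dot b=-g(w,b).
\]
It extends smoothly to $\R^{p+1}$ by $\dot a=0$, $\dot b=-k_\infty b$, and
its Jacobian is bounded and uniformly continuous. On the region of this
extension we set $\nu=-1$ and $k=k_\infty$.

On $\{s<1\}$ we have $\dot w=\gamma_0w$ and $\dot b=b/2$, so this open set is
backward invariant. Its forward orbits keep $|w|\le2$ and satisfy
$\dot b=-k_\infty b+O(1)$. The closure of the union of its orbits is
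therefore a compact invariant set with nonempty interior. It remains to
construct the storage.

\emph{The inner storage.}
On the compact layer $1\le s\le1.1$, the function $g$ does not depend on $K$.
At the points of the layer with $w=0$,
\[
\operatorname{sign}(b)\,g\le-\tfrac12+\tfrac52\cdot0.05<0 .
\]
So we can fix $\gamma_0>0$, independent of $K$, such that
$\dot s=2\gamma_0|w|^2-2bg>0$ on the layer. Then
$\nu'\dot s-\frac32\nu^2\le-c_0$ everywhere, with $c_0>0$ independent of $K$.
Fix $0<\tau\le\min(\frac18,\frac{c_0}4)$ and define
\[
\kappa=\tau\nu(s),\qquad\lambda=\tfrac12(1+k)+\kappa m'\ \ge\ \tfrac18 .
\]
Write $\delta q=\xi_0e_0+\xi_se_s+\xi_ue_u$ and
$\xi'=(\xi_0,\xi_u,\delta w)$. For $|w|^2\le7$ the linearization is
\begin{gather*}
\dot\xi_s=-\xi_s+m'\delta b+m\xi_0,\qquad
\dot{\delta b}=-k\,\delta b-\partial_wg\,\delta w,\\
\dot\xi'=A\xi',\qquad A=\diag(0,1,\partial(\gamma w)).
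\end{gather*}
The form $V_0=\frac14\delta b^2-\xi_s\delta b+\kappa\xi_s^2$ has one positive
and one negative square. When $\xi'=0$, the choice of $\lambda$ cancels the
mixed term in $\dot V_0+2\lambda V_0$, and
\begin{multline*}
\dot V_0+2\lambda V_0=\big(\tfrac14(1-k+2\kappa m')-m'\big)\delta b^2\\
+\big(\dot\kappa+(k-1)\kappa+2\kappa^2m'\big)\xi_s^2 .
\end{multline*}
The first coefficient is at most $-\frac12$ for $|b|\le2$, where $m'=1$ and
$k\ge-\frac12$. It is at most $-\frac38$ for $|b|\ge2$, where $k\ge\frac52$
and $\kappa<0$. Since $\zeta\nu\le0$, the second coefficient is at most
$-\tau c_0+2\tau^2<0$.

The symmetric part of $A+\lambda I$ is at least $\frac18I$ for $|w|^2\le3$.
The same holds for $|w|^2\ge3$ when $K$ is large, because $\lambda\ge K/2$
there. The couplings $m$ and $\partial_wg$ are bounded. So for each large $K$
there is $C_1$ such that
\[
V_1=V_0-C_1|\xi'|^2
\]
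makes $\dot V_1+2\lambda V_1$ uniformly negative definite for $|w|^2\le7$ and
$b\in\R$. The form $V_1$ is bounded and has inertia $(p,0,1)$.

\emph{The outer storage.}
Let $Z$ be the complement in $\R^{p+1}$ of $\{|w|^2<3,\ |b|<2\}$. On $Z$ we
have $k=k_\infty$ and $\lambda=K/2+O(1)$. The derivatives of $\dot a$ are
bounded independently of $K$, and $|\partial_ag|\le C_0K$ with $C_0$
independent of $K$. The constant form $V_2=\delta b^2-(C_0^2+1)|\delta a|^2$
therefore satisfies, on $Z$,
\[
\dot V_2+2\lambda V_2
\le-K\big((|\delta b|-C_0|\delta a|)^2+|\delta a|^2\big)+C|\delta x|^2 ,
\]
with $C$ independent of $K$. Fix $K$ so large that this is negative definite
too, and then fix $C_1$.

\emph{Gluing.}
Let $V=\chi V_1+(1-\chi)V_2$, where $\chi=\chi_1(w)\chi_2(b)$ has smooth
factors with values in $[0,1]$. We take $\chi_1=1$ for $|w|^2\le5$ and
$\chi_1=0$ for $|w|^2\ge6$. We take $\chi_2$ compactly supported, equal to
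$1$ for $|b|\le2$, and with $|b\chi_2'|\le\vartheta$. Then $V=V_2$ outside a
compact set, and $\{\chi<1\}\subset Z$.

Since $\dot w=0$ where $\chi_1$ varies, and $|\dot b|\le k_\infty|b|$, we
have $|\dot\chi|\le k_\infty\vartheta$. For small $\vartheta$ the term
$\dot\chi(V_1-V_2)$ is absorbed, and $\dot V+2\lambda V$ is uniformly
negative definite on $\R^{p+1}$. Finally, $\kappa<0$ where $0<\chi<1$. There
both $V_1$ and $V_2$ are negative definite on $\{\delta b=0\}$ and positive
on $\{\delta a=0\}$. Hence $V$ has inertia $(p,0,1)$
everywhere.\hfill$\blacksquare$

\end{document}
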